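# Can Any Code Avoid the Logarithmic Overhead of Dense Codes over Line Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for random linear network codes (dense codes) over a fixed field fall short of the min-cut of a line network by a logarithmic number of packets per interior node. We show that, without feedback and in the worst case over loss patterns, every code over a fixed alphabet has this overhead, including nonlinear and randomized codes. Consider $k$ message symbols from an alphabet of prime-power size $q$, a line of $L\ge2$ links, an error probability $\epsilon\le1/2$, and losses in at most $X$ time slots, fixed in advance but unknown to the transmitters. With $Y=\min\{X,k\}$, the least possible overhead is
$$(L-1)\log_q(Y/L)+\log_q(1/\epsilon)+O\big(L\log\log(Y/\epsilon)\big),$$
provided that $Y$ is at least a large constant times $L\log^2(Y/\epsilon)$. We also consider many bursts of transmissions, each delivering a uniformly random subset of the same size, with enough packets both delivered and lost. There, dense codes are optimal among all codes to within about one packet per interior node.

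## I. Introduction

Dense codes achieve the min-cut capacity of line networks without feedback [2]. At finite length and over a fixed field, some received packets are not innovative, and the min-cut has to exceed the message size $k$ by an *overhead*. For a line of $L$ links and an arbitrary schedule, an overhead of $O(L\log(kL/\epsilon))$ suffices for error probability $\epsilon$ [3].

Pakzad *et al.* [5] and Dikaliotis *et al.* [6] studied the delay under Bernoulli losses. Their benchmark is the delay with perfect feedback, which is the delay imposed by the min-cut. This benchmark does not depend on the alphabet.

Heidarzadeh and Banihashemi [1], [4] accounted for the binary field by tracking the ranks of triangular transfer matrices. In [1, Section III] they treat regular traffic, with one or several transmissions per opportunity. Their bounds give up about $\log w$ dimensions at each interior node over $w$ opportunities.

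It is natural to suspect that this logarithm comes from choosing the coefficients at random. On a lossless line, forwarding has no overhead at all. A designed code might likewise remove the logarithm in the presence of losses. We show that no code does so for all loss patterns, even if only a vanishing fraction of the packets is lost.

Our contributions, all for a fixed alphabet size $q$ and without feedback, are as follows.

- Suppose that at each of $w\gg L$ opportunities every link delivers a uniformly random set of $r$ packets, with at least logarithmically many packets delivered and polylogarithmically many lost. Then the best code has overhead $\log_q\binom{w+L-1}{L-1}+\log_q(1/\epsilon)$, up to about one packet per interior node, and dense codes attain it (Theorem 1). For two binary links we find the exact limit of the optimal error probability (Theorem 2).
- If the numbers of delivered packets vary over links and opportunities, under the same kind of randomness condition, a sum over *all* cuts determines the optimal message size to within $O(L)$ packets (Theorem 3).
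- For one transmission per time slot and at most $X$ lossy slots, we determine the optimal worst-case overhead in the range given in the abstract (Theorem 4). For fixed $L$ and $\epsilon$ it is $(L-1+o(1))\log_q\min\{X,k\}$. Dense codes attain this when $X\ge k$, and a small modification of them attains it when $X<k$.

We do not claim a logarithmic lower bound for independent Bernoulli losses.

## II. Network Model and Problem Setup

The nodes are $v_0,\dots,v_L$, and link $i$ joins $v_{i-1}$ to $v_i$. The source $v_0$ holds a message that is uniform over $K$ values. A packet is one symbol of an alphabet $\Sigma$ of size $q\ge2$. Logarithms are to base $q$, and constants may depend on $q$.

There are $w$ transmission opportunities. At opportunity $j$, the nodes $v_0,\dots,v_{L-1}$ in turn each send a burst of packets. Link $i$ delivers, without delay, the packets whose positions lie in a set $S_{ij}$, and erases the others. The family $(S_{ij})$ is the *traffic*. These sets are independent of each other and of the message, and their sizes $r_{ij}$ are deterministic.

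In a *code*, a burst of $v_{i-1}$ is an arbitrary function of

- the packets that it has received so far (for the source, the message),
- the traffic on links $1,\dots,i-1$, and
- common randomness, independent of the message and the traffic.

There is no feedback, and no limit on memory or computation. The sink knows the common randomness and the whole traffic, so headers are free. We write $P_e$ for the error probability of its best decoder.

A linear code with coefficients in $\mathbb F_q$, as in [1], acts separately on each coordinate of a long packet. Our lower bounds therefore hold for such codes at every packet length.

In the *dense code*, $\Sigma=\mathbb F_q$ and $K=q^k$. Every packet is a linear combination of all the symbols held by its sender, with fresh uniform coefficients.

A *cut* is a sequence $\tau$ of integers $0=\tau_0\le\tau_1\le\dots\le\tau_L=w$. We define its value, the min-cut and the *cut sum* by
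$$R(\tau)=\sum_{i=1}^L\ \sum_{\tau_{i-1}<j\le\tau_i}r_{ij},\qquad \mu=\min_\tau R(\tau),\qquad \Lambda=K\sum_\tau q^{-R(\tau)}.$$

We call $S_{ij}$ *$s$-random* if $S_{ij}=F\cup T$, where $F$ and $U$ are fixed disjoint sets and $T$ is uniform among the subsets of $U$ of a fixed size, with
$$|T|\ge s,\qquad |U\setminus T|\ge s^2.$$
For example, a burst with Bernoulli losses, conditioned on its number of successes, is $s$-random if at least $s$ packets succeed and at least $s^2$ fail.

## III. Traffic with Multiple Transmissions per Opportunity

We first record what dense codes achieve. The two arguments below are standard: the first is the union bound over cuts of [8], and the second is in the manner of [9].

**Lemma 1.** For every fixed traffic, the dense code has $P_e\le\Lambda/q$. It also has $P_e\le\binom{\mu'+L-1}{L-1}q^{k-\mu'-1}$ for every integer $0\le\mu'\le\mu$.

*Proof.* Let $D$ be the dimension of the kernel of the linear map from the message to the packets of the sink. Given the coefficients, the error probability is $1-q^{-D}\le(q^D-1)/q$. Hence $P_e$ is at most $1/q$ times the expected number of nonzero messages in the kernel.

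Fix a nonzero message. For $i\ge1$, let $\tau_i$ be the largest $j\le w$ such that $v_i$ receives only zeros through opportunity $j$, and put $\tau_0=0$. This sequence is nondecreasing, and the message is in the kernel exactly when $\tau_L=w$. Given the packets on earlier links, those sent on link $i$ after opportunity $\tau_{i-1}$ are independent and uniform. A given cut $\tau$ thus occurs with probability at most $q^{-R(\tau)}$. This proves the first bound.

For the second, go through $i=1,\dots,L$, and read the packets delivered on link $i$ after opportunity $\tau_{i-1}$, stopping at the first nonzero one. The symbols read are independent and uniform. Extend their sequence by fresh uniform symbols. If the message is in the kernel, at least $\mu'$ zeros and at most $L-1$ nonzeros are read. The first $\mu'+L-1$ symbols then contain $\mu'$ zeros, which has probability at most $\binom{\mu'+L-1}{L-1}q^{-\mu'}$. ∎

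The converse shows that, for every code, the cuts contribute additively to the error, much as they do in this union bound. We first prove that a single burst must merge some of its inputs. We then add up these mergers over all links and opportunities.

The next two lemmas use Plotkin's averaging argument and a splitting of coordinates, as in the zero-rate and straight-line bounds of Shannon, Gallager and Berlekamp [10]. We need them with the correct constant factor.

**Lemma 2.** There is $t_0=t_0(q)$ with the following property. Let $t\ge t_0$ and $\theta\doteq qt^2/u\le1$. Take a list of $Z$ words in $\Sigma^u$, with repetitions allowed, and a uniformly random set of $t$ coordinates. Let $\Delta$ be $Z$ minus the number of distinct restrictions of the words to this set. For every real $0\le z\le qt^2$,
$$\mathbb E\Delta\ge q^{-t-1}\big[(1-\theta)(2zZ-z^2)-2qtZ\big].$$

*Proof.* We first show that
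$$\mathbb E\Delta\ge q^{-t-1}\big[(1-\theta)Z^2-2qtZ\big]\qquad\text{for }1\le Z\le t^3.\tag{1}$$
Say that words *collide* if their restrictions are equal. If some words all agree on exactly a fraction $\alpha$ of the coordinates, the probability that they all collide is $\binom{\alpha u}{t}/\binom ut$. This lies between $(\alpha-t/u)_+^t$ and $\alpha^t$.

Put $\xi=1/(2(q+1)(q+2))$. Call two words *close* if they agree on a fraction greater than $1/q+\xi$ of the coordinates. For large $t$ we have $t/u\le1/(qt)\le\xi/2$, so a close pair collides with probability at least
$$(1/q+\xi/2)^t\ge2t^3q^{-t-1}\ge 2Zq^{-t-1}.$$
While a close pair remains, delete one of its words. Deleting a word lowers $\Delta$ by one if it collides with a remaining word, and leaves $\Delta$ unchanged otherwise. If $Z'$ and $\Delta'$ refer to the final list, then
$$\mathbb E\Delta\ge2Z(Z-Z')q^{-t-1}+\mathbb E\Delta'.\tag{2}$$

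Now $\Delta'=\sum(\nu-1)$, where $\nu$ runs over the sizes of the collision classes. For every integer $\nu\ge1$,
$$\nu-1\ge\frac{\nu(\nu-1)}q-\binom{\nu}{q+1}.\tag{3}$$
This is clear for $\nu\le q$. For $\nu>q$ it says that $\binom\nu{q+1}\ge(\nu-1)(\nu-q)/q$, which holds because every factor of $\frac{\nu}{q+1}\cdot\frac{\nu-1}{q}\cdots\frac{\nu-q}{1}$ is at least one.

At each coordinate, at least $Z'^2/q-Z'$ ordered pairs of different list entries agree. For $Z'\ge2$, the mean agreement fraction of a pair is therefore at least $1/q-1/Z'$. By Jensen's inequality and $(1-x)_+^t\ge1-tx$,
$$\mathbb E\sum\nu(\nu-1)\ge Z'(Z'-1)q^{-t}\Big(1-\frac{qt}{Z'}-\theta\Big)\ge q^{-t}\big[(1-\theta)Z'^2-(qt+1)Z'\big].\tag{4}$$
The final bound also holds for $Z'=1$.

Next take $q+1$ words of the final list, and suppose that they all agree on a fraction $\alpha$ of the coordinates. At every other coordinate, at least one of their $P=\binom{q+1}2$ pairs agrees. No pair is close, so $\alpha P+1-\alpha\le P(1/q+\xi)$. This gives
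$$\alpha\le\frac1{q+2}+2\xi=\frac1{q+1}.$$
Hence, for large $t$,
$$\mathbb E\sum\binom\nu{q+1}\le t^{3(q+1)}(q+1)^{-t}\le q^{-t-1}.\tag{5}$$
Combining (2)–(5),
$$q^{t+1}\mathbb E\Delta\ge2Z(Z-Z')+(1-\theta)Z'^2-(qt+1)Z-1.$$
Since $2Z(Z-Z')\ge Z^2-Z'^2$, this proves (1).

For $Z\le t^3$, the lemma follows from $Z^2\ge2zZ-z^2$, the case $Z=0$ being trivial. For $Z>t^3$, take $t_0\ge4q$ and split the list into parts whose sizes $Z_a$ lie between $2qt^2$ and $t^3$. The value of $\Delta$ for the list is at least the sum of its values for the parts. Apply (1) to each part and use $Z_a^2\ge2zZ_a$. ∎

**Lemma 3.** For every $0<\eta<1$ there is $C_0=C_0(q,\eta)\ge2$ with the following property. Put
$$c=(1-\eta)/q,\qquad\delta=q^{-s/C_0}.$$
Let $S$ be an $s$-random set of size $r$. Consider a random list of $M$ words, divided into $G$ groups, where $M$ is bounded and the list and its division are independent of $S$. Let $M'$ be the number of distinct pairs (group of a word, restriction of that word to $S$). If a number $\rho$ satisfies $\delta\le\rho\le1/C_0$ and $\rho q^r\,\mathbb EG\le\mathbb EM$, then
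$$\mathbb EM'\le(1-c\rho)\,\mathbb EM.$$

*Proof.* Choose an integer $t_1\ge\max\{t_0,4q/\eta\}$ such that $(t-1)^2\le q^{t/2-1}$ for all $t\ge t_1$, and set $C_0=q^{t_1}$. Let $t$ be the least integer greater than $t_1$ for which $z\doteq\rho q^t\ge t^2$.

Since $\rho q^{t_1}\le1$, minimality gives $\rho q^{t-1}<(t-1)^2$. It follows that $z<qt^2$ and $\rho<q^{-t/2}$. As $\rho\ge\delta$, we get $t<2s/C_0\le s$.

Write $S=F\cup T$. Generate $T$ by choosing a uniform subset $T_0\subset U$ of size $|T|-t$, and then $t$ further elements uniformly from $U\setminus T_0$. The latter set has $u\ge s^2$ elements, so
$$\theta=qt^2/u\le4q/C_0^2\le\eta/2.$$
Condition on the list, the groups and $T_0$. Divide each group into cells according to the restriction to $F\cup T_0$. There are at most $Gq^{r-t}$ cells. Apply Lemma 2 to each cell, on the coordinates $U\setminus T_0$, then sum and take expectations:
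$$\mathbb E(M-M')\ge q^{-t-1}\big[(1-\theta)(2z\,\mathbb EM-z^2q^{r-t}\,\mathbb EG)-2qt\,\mathbb EM\big].$$
Here $zq^{r-t}\,\mathbb EG=\rho q^r\,\mathbb EG\le\mathbb EM$. The right-hand side is thus at least
$$\frac\rho q\Big(1-\theta-\frac{2qt}z\Big)\mathbb EM.$$
Finally, $2qt/z\le2q/t\le\eta/2$. ∎

We keep the notation $C_0$, $c$ and $\delta$ for the rest of this section.

Fix a code. Given the traffic and the common randomness, let $I_i(j)$ be the number of distinct sequences that $v_i$ receives through opportunity $j$, as the message ranges over its $K$ values. We regard the source as receiving the message at the start of opportunity 1. Thus $I_i(0)=1$ for all $i$, and $I_0(j)=K$ for $j\ge1$. Put
$$x_i(j)=1/\mathbb EI_i(j).$$
The best decoder is correct for exactly one message per received sequence, so
$$1-P_e=\frac1{Kx_L(w)}.\tag{6}$$

The next lemma is the main step. It replaces the input of a node by its output one opportunity at a time, working *backward* in time.

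**Lemma 4.** Fix $1\le i\le L$ and $1\le j\le w$, and put
$$a_l=q^{-(r_{il}+\dots+r_{ij})}x_{i-1}(l-1),\qquad1\le l\le j.$$
There are numbers $x_i(j)=h_0\ge h_1\ge\dots\ge h_j=x_{i-1}(j)$ such that, for $1\le l\le j$:

(a) $h_{l-1}\ge a_l$;

(b) if $S_{il}$ is $s$-random and $\rho_l\doteq\min\{a_l/h_l,1/C_0\}\ge\delta$, then $h_{l-1}\ge(1+c\rho_l)h_l$.

In particular, whenever $S_{il}$ is $s$-random,
$$h_{l-1}-h_l\ge c\min\{a_l,h_l/C_0\}-\delta h_0.\tag{7}$$

*Proof.* For $0\le l\le j$, the *$l$-record* of a message consists of what $v_{i-1}$ receives at opportunities $1,\dots,l$ and what $v_i$ receives at opportunities $l+1,\dots,j$. Let $H_l$ be the number of distinct $l$-records, and put $h_l=1/\mathbb EH_l$. Then $H_0=I_i(j)$ and $H_j=I_{i-1}(j)$.

Let $l\ge1$. An $l$-record determines the burst that $v_{i-1}$ sends at opportunity $l$. List these bursts, one for each distinct record. Put two entries in the same group if their records differ only in what $v_{i-1}$ receives at opportunity $l$. The number of groups satisfies
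$$G\le I_{i-1}(l-1)\,q^{r_{i,l+1}+\dots+r_{ij}},\qquad\text{so}\qquad q^{r_{il}}\,\mathbb EG\le1/a_l.$$

An $(l-1)$-record is exactly a pair (group, restriction of the burst to $S_{il}$). Therefore $H_{l-1}\le H_l$ and $H_{l-1}\le q^{r_{il}}G$. This gives the monotonicity and (a).

Because there is no feedback, the list and its groups depend only on the common randomness, the traffic on earlier links, and the sets $S_{il'}$ with $l'>l$. They are thus independent of $S_{il}$. Lemma 3 with $\rho=\rho_l$ gives $h_{l-1}\ge h_l/(1-c\rho_l)$, and (b) follows.

If $\rho_l\ge\delta$, then (b) implies (7). Otherwise the right-hand side of (7) is negative. ∎

### A. Identical Links

In this subsection, $L\ge2$ and every $S_{ij}$ is $s$-random with the same size $r$. All cuts have value $rw$, and
$$\Lambda=Kq^{-rw}\binom{w+L-1}{L-1}.$$

**Lemma 5.** Let $0<\eta<1$ and $B=\lceil C_0^2/c\rceil+1$. If $\delta\le1/C_0$ and $w\ge(B+1)L/\eta$, then every code satisfies
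$$1-P_e\le\frac{(1+\delta w)^L}{1+\big((1-\eta)^2/q\big)^{L-1}\Lambda}.$$

*Proof.* For $i\ge1$ put $y_i(j)=q^{rj}x_i(j)$. Then $y_i(0)=1$, and $y_i(j)$ is nondecreasing in $j$ because $I_i(j)\le q^rI_i(j-1)$.

Apply Lemma 4 with $i\ge2$. We have $q^{rj}a_l=y_{i-1}(l-1)$, so $a_l$ is nondecreasing in $l$ and is at most $h_j$.

Call $l$ *saturated* if $a_l>h_l/C_0$. If $l$ is saturated, so are $l+1,\dots,j$. Part (b) at these indices gives
$$\big(1+(j-l)c/C_0\big)h_j\le h_l<C_0a_l\le C_0h_j.$$
Hence $j-l<C_0^2/c$, and no $l\le j-B+1$ is saturated. Sum (7) over these $l$, and use $h_{l-1}\ge h_l$ for the others:
$$(1+\delta w)\,y_i(j)\ge y_{i-1}(j)+c\sum_{l=0}^{j-B}y_{i-1}(l).\tag{8}$$

Start from $y_1\ge1$, drop the first term on the right of (8), and bound each sum below by an integral. Induction on $i$ gives
$$(1+\delta w)^{i-1}y_i(j)\ge\frac{c^{i-1}\big(j-(i-1)B\big)_+^{i-1}}{(i-1)!},\qquad i\ge2.$$
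In the last step of the induction, keep the first term, which is $y_{L-1}(w)\ge q^{rw}/K$. This yields
$$(1+\delta w)^{L-1}y_L(w)\ge\frac{q^{rw}}K+\frac{c^{L-1}\big(w-(L-1)B\big)^{L-1}}{(L-1)!}.$$
The hypothesis on $w$ gives $w-(L-1)B\ge(1-\eta)(w+L-1)$. The last term is therefore at least $((1-\eta)c)^{L-1}\binom{w+L-1}{L-1}$. Multiply by $Kq^{-rw}$ and use (6). ∎

Lemmas 1 and 5 together compare the dense code with the best code.

**Theorem 1.** For every $\gamma>0$ there is $C=C(q,\gamma)$ with the following property. Let $L\ge2$, $0<\epsilon\le1/2$, $w\ge CL$ and $s\ge C\log(w/\epsilon)$. Suppose that every $S_{ij}$ is $s$-random of size $r$, and put
$$k_0=rw-\log\binom{w+L-1}{L-1}-\log\frac1\epsilon.$$
Then every code with $P_e\le\epsilon$ satisfies
$$\log K\le k_0+(1+\gamma)(L-1)+\log\frac1{1-\epsilon}.$$
If $q$ is a prime power, the dense code has $P_e\le\epsilon$ for every $k\le k_0+1$.

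*Proof.* The last statement is Lemma 1. For the first, choose $\eta$ such that $\log(1+\eta)-2\log(1-\eta)\le\gamma$. We have $\delta\le(\epsilon/w)^{C/C_0}$. For large $C$, Lemma 5 therefore applies, and
$$(1+\delta w)^L\le e^{\delta w^2}\le1+\eta\epsilon.$$
Hence
$$\big((1-\eta)^2/q\big)^{L-1}\Lambda\le\frac{(1+\eta)\epsilon}{1-\epsilon}.$$
Taking logarithms completes the proof. ∎

For two binary links, Lemma 5 is asymptotically exact at every error level.

**Theorem 2.** Let $q=L=2$, and let every $S_{ij}$ be $s$-random of size $r$. Suppose that $w\to\infty$, $s/\log w\to\infty$ and $(w+1)K2^{-rw}\to\lambda\in(0,\infty)$. Then the minimum of $P_e$ over all codes tends to $\lambda/(2+\lambda)$.

*Proof.* For each fixed $\eta$ we have $\delta w\to0$. Letting $w\to\infty$ and then $\eta\to0$ in Lemma 5 gives $\limsup(1-P_e)\le1/(1+\lambda/2)$.

For the other direction, let the source use independent uniform bursts for each message. Let $v_1$ use an independent uniform burst for each opportunity and each received history. Fix the traffic, and put $Q=2^r$ and $\rho=K/Q^w$.

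Fix a sequence $y$ of $rw$ symbols, and let $V$ be the number of sequences on the first link that $v_1$ maps to $y$. A history consistent with $y$ has $Q$ extensions, each of which stays consistent independently with probability $1/Q$. Thus $V$ is the size of generation $w$ of a branching process with offspring generating function
$$f(x)=\big(1-(1-x)/Q\big)^Q.$$
Let $\phi(x)=1-e^{-x}$, so that $1-f(1-x)\ge\phi(x)$ on $[0,1]$. The probability that some message produces $y$ is
$$1-\mathbb E(1-V/Q^w)^K\ge1-f^{\circ w}(e^{-\rho})\ge\phi^{\circ(w+1)}(\rho).$$
For $x>0$ we have $\phi(x)\le x$ and
$$\frac1{\phi(x)}=\frac12+\frac12\coth\frac x2\le\frac1x+\frac12+\frac x{12}.$$
Summing over the $Q^w$ sequences $y$ and using (6),
$$1-P_e\ge\frac{\phi^{\circ(w+1)}(\rho)}\rho\ge\frac1{1+(w+1)\rho\,(1/2+\rho/12)}\longrightarrow\frac1{1+\lambda/2}.\qquad∎$$

### B. Non-Identical Links

Now the sizes $r_{ij}$ are arbitrary, and only some of the sets need be $s$-random. Call a cut *admissible* if $S_{i,\tau_{i-1}+1}$ is $s$-random for every $i$ with $\tau_i>\tau_{i-1}$. Let $\Lambda_s$ be the cut sum restricted to admissible cuts.

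**Theorem 3.** There is $C_1=C_1(q)$ such that, if $0<\epsilon\le1/2$ and $s\ge C_1\log(wL/\epsilon)$, then every code with $P_e\le\epsilon$ satisfies
$$\Lambda_s\le C_1^L\,\epsilon.$$

*Proof.* Take $\eta=1/2$ and $c_0=c/(2C_0)$. In Lemma 4, every $l$ for which $S_{il}$ is $s$-random satisfies
$$h_{l-1}-h_l\ge c_0a_l-\delta h_0.$$
This follows from (7) if $a_l\le2h_l$, and from (a) otherwise. Write $\sum'_l$ for a sum over these $l\le j$. Then
$$(1+\delta w)\,x_i(j)\ge x_{i-1}(j)+c_0\sum\nolimits'_lq^{-(r_{il}+\dots+r_{ij})}x_{i-1}(l-1).$$

Let $A_i(j)$ be the sum of $q^{-R(\tau)}$ over the admissible cuts of the first $i$ links and $j$ opportunities, and put $A_0(j)=\mathbf 1\{j=0\}$. Splitting according to $\tau_{i-1}$ gives
$$A_i(j)=A_{i-1}(j)+\sum\nolimits'_lq^{-(r_{il}+\dots+r_{ij})}A_{i-1}(l-1).$$
We claim that
$$(1+\delta w)^ix_i(j)\ge\mathbf 1\{j\ge1\}/K+c_0^iA_i(j).$$
This holds when $i=0$ or $j=0$, and the two recursions carry it from $i-1$ to $i$. By (6),
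$$1-P_e\le\frac{(1+\delta w)^L}{1+c_0^L\Lambda_s}.$$
If $C_1\ge2C_0$, then $\delta\le\epsilon/(2wL)$, and the numerator is at most $1+\epsilon$. Thus $c_0^L\Lambda_s\le2\epsilon/(1-\epsilon)\le4\epsilon$. We may take $C_1=4/c_0$. ∎

Suppose that all the sets are $s$-random, with $s$ as in Theorem 3, and that $q$ is a prime power. By Lemma 1 and Theorem 3, the largest value of $\log K$ with $P_e\le\epsilon$ is then
$$-\log\sum_\tau q^{-R(\tau)}-\log\frac1\epsilon+O(L),$$
and dense codes attain it to within $O(L)$. The min-cut corresponds to keeping only the largest term of this sum.

## IV. Deterministic Regular Traffic with Arbitrary Losses

We now let each non-sink node send one packet per time slot, so that an opportunity is a slot and a burst is a single packet. A slot is *lossy* if some link erases its packet. Let $\mu(N)$ be the min-cut of the first $N$ slots, which is nondecreasing in $N$.

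Fix $K=q^k$ and $X\in\{1,2,\dots\}\cup\{\infty\}$. A code has *overhead* $g$, an integer $g\ge0$, if the following holds for every deterministic traffic with at most $X$ lossy slots: whenever $\mu(N)\ge k+g$, the sink can decode after $N$ slots with error probability at most $\epsilon$. The traffic is fixed before the randomness of the code is drawn. Let $g^*$ be the least overhead of any code.

When lossy slots are few, the dense code can be improved. In the *forwarding dense code*, an interior node gives coefficient 1 to the packet received in the current slot, if there is one. All other coefficients remain uniform.

**Lemma 6.** On a traffic with at most $X<\infty$ lossy slots, the forwarding dense code has, after $N$ slots,
$$P_e\le\binom{X+L-1}{L-1}q^{k-\mu(N)-1}.$$

*Proof.* Fix a nonzero message and define $\tau$ as in Lemma 1. An interior node $v_i$ with $\tau_i<N$ sends a nonzero packet in slot $\tau_i+1$, and independent uniform packets afterward. Each cut therefore still occurs with probability at most $q^{-R(\tau)}$.

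Moreover, for $i\ge1$, the inequality $\tau_{i+1}>\tau_i$ is possible only if slot $\tau_i+1$ is lossy. If $\tau_L=N$, each of $\tau_1,\dots,\tau_{L-1}$ must then equal $N$ or immediately precede a lossy slot. There are at most $\binom{X+L-1}{L-1}$ such nondecreasing sequences. ∎

**Theorem 4.** For every prime power $q$ there is $C=C(q)$ with the following property. Let $L\ge2$, $0<\epsilon\le1/2$ and $Y=\min\{X,k\}$, and suppose that $Y\ge CL\log^2(Y/\epsilon)$. Then
$$-2(L-1)\log\log\frac Y\epsilon-CL\ \le\ g^*-(L-1)\log\frac YL-\log\frac1\epsilon\ \le\ CL.$$
The upper bound is attained by the dense code if $X\ge k$, and by the forwarding dense code if $X<k$.

*Proof.* For large $C$, the hypothesis implies $L\le Y$ and $\log(Y/\epsilon)\ge1$.

*Upper bound.* Put
$$g=\Big\lceil\log\binom{3Y}{L-1}+\log\frac1\epsilon\Big\rceil.$$
For large $C$ we have $g\le Y$. If $X<k$, then $X+L-1\le3Y$, and Lemma 6 gives $P_e\le\epsilon$. If $X\ge k$, then $k+g+L-1\le3Y$, and Lemma 1 with $\mu'=k+g$ gives the same. It remains to note that $\binom{3Y}{L-1}\le(6eY/L)^{L-1}$.

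*Lower bound.* We construct a random traffic with a deterministic min-cut and many minimum cuts. Put
$$s=\lceil2C_1\log(Y/\epsilon)\rceil,\qquad u=s+s^2,\qquad n=\Big\lfloor\frac Y{2u(L-1)}\Big\rfloor,\qquad w=(L-1)n.$$
For large $C$ we have $n\ge1$, and hence $n\ge Y/(8s^2L)$.

Divide the first $2uw\le Y$ slots into $w$ *frames* of $2u$ slots. For $1\le i<L$, let *epoch* $i$ consist of frames $(i-1)n+1,\dots,in$. In each frame of epoch $i$:

- link $i+1$ loses a uniformly random set of $s^2$ of the first $u$ slots;
- link $i$ loses a uniformly random set of $s^2$ of the last $u$ slots.

These choices are independent, and there are no other losses. At most $Y\le X$ slots are lossy.

A cut assigns the slots to links in nondecreasing order, and its value is the number of slots minus the number of losses that it meets. In a frame of epoch $i$, it cannot assign a slot of the first half to link $i+1$ and a slot of the second half to link $i$. It thus meets at most $s^2$ losses per frame. The cut that assigns epoch $i$ to link $i$ meets exactly that many. For every realization, therefore,
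$$\mu(N)=N-ws^2\qquad\text{for }N\ge2uw.\tag{9}$$
A code with overhead $g$ must consequently have $P_e\le\epsilon$ on this random traffic after $N=k+g+ws^2$ slots.

Now regard each frame as one opportunity, appending the remaining $N-2uw$ slots to the last frame. The code is also a code in this coarser model, since each node is only given its inputs earlier.

Consider the $n^{L-1}$ cuts of the coarser model with $(i-1)n\le\tau_i<in$ for $1\le i<L$. Each assigns every frame of epoch $i$ to link $i$ or link $i+1$. On either link, that frame has exactly $s^2$ losses and its delivered set is $s$-random. All these cuts are thus admissible and have value $N-ws^2=k+g$. Hence
$$\Lambda_s\ge n^{L-1}q^{-g}.$$
Since $w,L\le Y$, we have $s\ge C_1\log(wL/\epsilon)$. Theorem 3 gives
$$g\ge(L-1)\log\frac Y{8s^2L}+\log\frac1\epsilon-L\log C_1.$$
Substituting the value of $s$ proves the lower bound. ∎

By (9), the min-cut of this traffic grows by one per slot after the last frame. The lower bound is therefore also a bound on the coding delay, counted in slots beyond the time at which the min-cut reaches $k$. It holds even for codes designed with knowledge of the distribution of the traffic.

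## V. Comparison with the Existing Literature

### A. Multiple Transmissions per Opportunity

With $r$ delivered packets per opportunity, the transfer matrix of a dense code is the block lower-triangular matrix of [1, Lemma 3]. That lemma bounds its rank deficiency by about $\log_2(w/\epsilon)$, which leads to an overhead of about $L\log_2(wL/\epsilon)$ for the whole line.

Under the hypotheses of Theorem 1, this can be reduced to
$$(L-1)\log_2(w/L)+\log_2(1/\epsilon)+O(L),$$
and no further. A different choice of coefficients, a precode, or nonlinear processing gains at most about one packet per interior node over the dense code.

The converses for line networks in [11], [12] also allow nonlinear processing, but they rely on a bound on the length of the blocks that an interior node may process. No such bound is imposed here. We are not aware of an earlier converse that places unrestricted codes a growing number of packets below the realized min-cut of an erasure line of fixed length.

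### B. One Transmission per Opportunity

For fixed $L\ge2$ and $\epsilon\le1/2$, Theorem 4 gives
$$g^*=(L-1+o(1))\log_q\min\{X,k\}\qquad\text{as }\min\{X,k\}\to\infty.$$
The logarithm in the guarantee of [3] is thus necessary for all codes, and its optimal coefficient is $L-1$. The full value $(L-1+o(1))\log_qk$ is already forced by $X=\lfloor k/\log k\rfloor$ lossy slots, a vanishing fraction of the total. In contrast, the min-cut is attained with perfect feedback, or in the limit of large fields [5], [6].

The theorem for lossless traffic in [1, Section III] states an overhead that does not depend on $k$, although the density lemma from which it is derived contains the logarithm of the transmission time. That logarithm cannot be dropped. For $L=2$, the transfer matrix over $N$ slots is a uniformly random triangular matrix, whose corank is $\log_qN+O(1)$ in probability by a theorem of Van Peski [7]. This is the closest earlier lower bound that we know. It concerns the dense ensemble only, and forwarding avoids it. Theorem 4 and Lemma 6 show that, for fixed $L\ge2$ and $\epsilon\le1/2$, some code has bounded worst-case overhead as $k\to\infty$ if and only if the allowed number of lossy slots stays bounded.

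We have not determined whether the $\log\log$ term in Theorem 4 can be removed.
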